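\documentclass[preprint,12pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{An Elementary Convergence Proof of the Krasnoselskii-Mann Proximity Algorithm for Markowitz Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin, He and Lai compute Markowitz portfolios with an adaptive return level by a Krasnoselskii-Mann Proximity Algorithm, and prove its convergence through the theory of averaged operators. We give a short proof of their theorem in which the iteration is analyzed by clipping coordinates and expanding squares. Both proximity steps are residuals of clipping to one box. Comparing two points of this box shows that the error eventually decreases, in a norm obtained by subtracting a multiple of the Hessian from the usual primal-dual metric. No averaged operator, conjugate function or cocoercivity theorem is needed. The same computation covers a larger range of step sizes, whose dependence on the momentum parameter cannot be improved.
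\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In the mean-variance approach of Markowitz \cite{markowitz}, an investor chooses a return level and then looks for the least risky portfolio that attains it. Lin, He and Lai \cite{lhl} let the optimization choose this level as well. Their Markowitz Portfolio with Adaptive Expected Return Level (MPAERL) model has the form
\begin{equation}\label{model}
\min_{v\in\R^{N+1}}\ f(v)+g(v),\quad\text{s.t. } Dv\ge d,
\end{equation}
where $f$ is a convex quadratic risk with an $L$-Lipschitz gradient, $L>0$, and $g$ is an $\ell^1$ penalty. They solve it by a Krasnoselskii-Mann Proximity Algorithm (KMPA) with step sizes $\beta,\eta$ and momentum parameter $\varrho\in(-1,1)$. Their main theorem states that the primal iterates converge to a solution from every initial vector, provided that
\begin{equation}\label{old}
0<\beta<\frac{2\xi}{L},\qquad
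0<\eta<\frac{2\xi(2\xi-\beta L)}{4\beta\xi^2\|D\|^2+L(2\xi-\beta L)},\qquad
\xi:=1-\max\{\varrho,0\}.
\end{equation}
Here and below, $\|\cdot\|$ is the Euclidean or spectral norm.

The existing arguments that cover all of \eqref{old} are designed for general convex functions. The structure of \eqref{model} permits a more elementary one. This paper contributes the following.
\begin{itemize}
\item[1)] We describe the penalty, the constraints and both proximity steps by a single box. One inequality about this box and one completed square then give the theorem of \cite{lhl}.
\item[2)] The same proof works, with no extra step, for all $\beta,\eta>0$ that satisfy the weaker condition
\begin{equation}\label{new}
\frac1\beta>\eta\|D\|^2+\frac{1+\varrho}{2}L .
\end{equation}
\item[3)] We show by an example that the coefficient $\frac{1+\varrho}{2}$ cannot be lowered.
\end{itemize}

Section \ref{sec:related} reviews earlier proofs. Sections \ref{sec:model} and \ref{sec:kmpa} express the model and the algorithm through the box. Section \ref{sec:conv} proves convergence, and Section \ref{sec:conclusion} concludes. The appendices contain the example and an extension to nonquadratic objectives; the main proof uses neither.

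\section{Related Works}\label{sec:related}

Lin et al. \cite{lhl} characterize the solutions of \eqref{model} as fixed points, and use a matrix splitting to obtain a second operator with the same fixed points. They factor this operator and prove that both factors are averaged in the metric
\begin{equation}\label{W}
W:=\begin{pmatrix}\frac1\beta I&-D^\top\\-D&\frac1\eta I\end{pmatrix}.
\end{equation}
Their proof uses the Baillon-Haddad theorem on cocoercivity of gradients \cite{bh}, a composition rule for averaged operators \cite{cy}, a criterion for positive definite block matrices, and the Krasnoselskii-Mann theorem.

Condat \cite{condat} and V\~u \cite{vu} introduce a relaxed primal-dual method of which KMPA is an instance. Once a Lagrange multiplier is known to exist, the theorem of \cite{lhl} also follows from \cite[Theorem 3.1]{condat}, whose proof again rests on averaged operators. The metric $W$, and the reading of a primal-dual step as one variational inequality, go back to He and Yuan \cite{heyuan}.

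Dai and Yan \cite[Section 5.1]{daiyan} give the most direct estimate that we know of, for the method without relaxation. They show that the $W$-distance to a saddle point decreases, using the monotonicity of two subdifferentials, cocoercivity and Young's inequality. Shen et al. \cite{shen} and Clason and Valkonen \cite{cv} treat the relaxed method within general frameworks of proximal type.

Condat et al. \cite{tour} observe that a quadratic term can be absorbed into the metric, which turns a forward-backward step into a proximal point step. In our setting the resulting metric is $W-Q$, where $Q$ is the Hessian of $f$ padded with zeros. This avoids cocoercivity, but it requires $W-Q\succeq0$, and so $\beta\|Q\|\le1$. It therefore misses part of \eqref{old} when $\varrho<\frac12$.

Our proof follows the outline of \cite{heyuan,daiyan} and ends with the classical argument for Fej\'er monotone sequences (cf.\ \cite{opial}). The idea of moving the Hessian into the metric comes from \cite{tour}, but we move only $\varrho$ times the Hessian. We have not found the metric $W-\varrho Q$ or condition \eqref{new} in earlier work. That soft thresholding is the residual of a projection is well known \cite{cw}.

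\section{MPAERL Model}\label{sec:model}

Let $R\in\R^{T\times N}$ contain the returns of $N$ assets over $T$ periods, and let $\hat\mu:=\frac1TR^\top\mathbf 1$, $\tau\ge0$ and $0<\rho_1\le\rho_2$. The unknown $v=(w,\rho)$ consists of a portfolio and a return level, and
\[
f(v):=\frac1T\|Rw-\rho\mathbf 1\|^2,\qquad g(v):=\tau\|w\|_1 .
\]
The system $Dv\ge d$ lists the constraints $\hat\mu^\top w=\rho$, $\mathbf 1^\top w=1$ and $\rho_1\le\rho\le\rho_2$ as six inequalities. We assume that it is feasible. This is implicit in \cite{lhl}, and without it there is no solution to converge to.

The Hessian $\nabla^2f$ is constant, with $0\preceq\nabla^2f\preceq LI$ and $\nabla f(v)=(\nabla^2f)v$. On pairs $z=(v,y)\in\R^{N+1}\times\R^6$ we use the matrices
\[
Q:=\begin{pmatrix}\nabla^2f&0\\0&0\end{pmatrix},\qquad
S:=\begin{pmatrix}0&D^\top\\-D&0\end{pmatrix}=-S^\top .
\]
We also define the box $\B:=\B_1\times\B_2$ and its (possibly empty) face in the direction $z$ by
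\[
\B_1:=[-\tau,\tau]^N\times\{0\},\qquad \B_2:=\{x\in\R^6:x\ge d\},\qquad
\Phi(z):=\argmax_{b\in\B}\ip{b}{z}.
\]
We call $z$ a \emph{Kuhn-Tucker pair} if
\begin{equation}\label{kt}
-(Q+S)z\in\Phi(z).
\end{equation}
To justify the name, we recall the multiplier rule for linear constraints \cite[Theorems 28.2 and 28.3]{rock}.

\begin{lemma}\label{lem:kt}
Let $f$ and $g$ be finite convex functions, with $f$ differentiable. Then $v$ solves \eqref{model} if and only if there is a vector $y$ such that
\begin{equation}\label{kt2}
-\nabla f(v)-D^\top y\in\partial g(v),\qquad Dv\ge d,\quad y\le0,\quad\ip{y}{Dv-d}=0 .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:kt}
A Kuhn-Tucker pair exists, and the first component of every such pair solves \eqref{model}.
\end{proposition}
\begin{proof}
We have $-(Q+S)z=(-\nabla f(v)-D^\top y,\ Dv)$. The maximizers of $\ip{\cdot}{v}$ over $\B_1$ form the set $\partial g(v)$. The vector $Dv$ is a maximizer of $\ip{\cdot}{y}$ over $\B_2$ exactly when the last three conditions in \eqref{kt2} hold. Thus \eqref{kt} is \eqref{kt2}, and it remains to see that \eqref{model} has a solution.

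If $\tau>0$, the sublevel sets of $f+g$ in the feasible set are compact. If $\tau=0$, the image of the feasible set under $v\mapsto Rw-\rho\mathbf 1$ is a polyhedron \cite[Theorem 19.3]{rock}, so it is closed and has a point of least norm.
\end{proof}

\section{Krasnoselskii-Mann Proximity Algorithm}\label{sec:kmpa}

Let $\Pi_i$ be the projection onto $\B_i$, which clips each coordinate to its interval. Fix $\delta>0$ and put $\theta_k:=\frac{\varrho k}{k+\delta}$, so that $|\theta_k|<1$ and $\theta_k\to\varrho$. From $z^k=(v^k,y^k)$, KMPA computes $\tilde z^{k+1}=(\tilde v^{k+1},\tilde y^{k+1})$ by
\begin{align*}
\tilde v^{k+1}&=\prox_{\beta g}(\beta t_1), & t_1&:=\tfrac1\beta v^k-\nabla f(v^k)-D^\top y^k,\\
\tilde y^{k+1}&=\eta(t_2-\Pi_2t_2), & t_2&:=\tfrac1\eta y^k+D(2\tilde v^{k+1}-v^k),
\end{align*}
and then takes the momentum step
\[
z^{k+1}=z^k+(1+\theta_k)p^k,\qquad p^k:=\tilde z^{k+1}-z^k .
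\]
The map $\prox_{\beta g}$ soft thresholds the first $N$ coordinates at level $\beta\tau$ and keeps the last one. Hence $\tilde v^{k+1}=\beta(t_1-\Pi_1t_1)$, and the two steps have the same form. Together they give a perturbed version of \eqref{kt}.

\begin{proposition}\label{prop:step}
For every $k\ge0$,
\begin{equation}\label{step}
b^k:=-Wp^k-Qz^k-S\tilde z^{k+1}\in\Phi(\tilde z^{k+1}).
\end{equation}
\end{proposition}
\begin{proof}
Multiplying out the blocks gives
\[
b^k=\big(t_1-\tfrac1\beta\tilde v^{k+1},\ t_2-\tfrac1\eta\tilde y^{k+1}\big)=(\Pi_1t_1,\Pi_2t_2)\in\B .
\]
If a coordinate of $\tilde z^{k+1}$ is positive, then that coordinate of $(t_1,t_2)$ was clipped to the upper end of its interval. If it is negative, the clipping was to the lower end. So $b^k$ maximizes $\ip{\cdot}{\tilde z^{k+1}}$ over $\B$, coordinate by coordinate.
\end{proof}

\section{Convergence Analysis of KMPA}\label{sec:conv}

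For a symmetric matrix $M$, write $\ip{a}{b}_M:=a^\top Mb$ and $\|a\|_M^2:=a^\top Ma$. We measure the error with
\[
H:=W-\varrho Q .
\]

\begin{proposition}\label{prop:descent}
For every Kuhn-Tucker pair $z^*$ and every $k\ge0$,
\[
\|z^{k+1}-z^*\|_H^2\le\|z^k-z^*\|_H^2-\|p^k\|_{G_k}^2,
\]
where $G_k:=(1+\theta_k)\big[(1-\theta_k)H-\frac12(1-\varrho)^2Q\big]$.
\end{proposition}
\begin{proof}
Put $e:=z^k-z^*$, $p:=p^k$ and $b^*:=-(Q+S)z^*$, so that $\tilde z^{k+1}-z^*=e+p$. By \eqref{step} and \eqref{kt},
\[
\ip{b^k-b^*}{\tilde z^{k+1}}\ge0\ge\ip{b^k-b^*}{z^*}.
\]
Hence $\ip{b^*-b^k}{e+p}\le0$. Since $b^*-b^k=Wp+Qe+S(e+p)$ and $S$ is skew-symmetric, this reads
\begin{equation}\label{mono}
\ip{Wp+Qe}{e+p}\le0 .
\end{equation}
Now $Wp+Qe=Hp+Q(e+\varrho p)$. Moreover, $-4\ip{a}{b}_Q\le\|a-b\|_Q^2$ for all $a,b$, because the two sides differ by $\|a+b\|_Q^2$. Therefore
\begin{equation}\label{square}
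\ip{p}{e+p}_H\le-\ip{e+\varrho p}{e+p}_Q\le\tfrac14(1-\varrho)^2\|p\|_Q^2 .
\end{equation}
The claim follows on inserting \eqref{square} into the expansion
\begin{equation}\label{expand}
\|e+(1+\theta_k)p\|_H^2=\|e\|_H^2+(1+\theta_k)\big[2\ip{p}{e+p}_H-(1-\theta_k)\|p\|_H^2\big],
\end{equation}
whose left side is $\|z^{k+1}-z^*\|_H^2$.
\end{proof}

The step sizes enter only through the next lemma.

\begin{lemma}\label{lem:pd}
Condition \eqref{old} implies \eqref{new}. Under \eqref{new}, the matrices $K:=W-\frac{1+\varrho}{2}Q$ and $H$ are positive definite.
\end{lemma}
\begin{proof}
Dropping the positive term $L(2\xi-\beta L)$ from the denominator in \eqref{old} gives $\eta\|D\|^2<\frac1\beta-\frac{L}{2\xi}$. As $(1+\varrho)\xi\le1$, we obtain \eqref{new}. Next, for $z=(v,y)$,
\begin{equation}\label{Wsquare}
\|z\|_W^2=\tfrac1\beta\|v\|^2-\eta\|Dv\|^2+\tfrac1\eta\|y-\eta Dv\|^2 .
\end{equation}
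Since $\|z\|_Q^2\le L\|v\|^2$, condition \eqref{new} gives $\|z\|_K^2>0$ for $z\ne0$. Finally, $H=K+\frac{1-\varrho}{2}Q\succeq K$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varrho\in(-1,1)$ and $\delta>0$. Suppose that $\beta,\eta>0$ satisfy \eqref{old}, or merely \eqref{new}. Then for every initial vector $z^0$, the KMPA iterates $z^k$ converge to a Kuhn-Tucker pair. In particular, $v^k$ converges to a solution of model \eqref{model}.
\end{theorem}
\begin{proof}
Since $\theta_k\to\varrho$, the matrices $G_k$ tend to $(1-\varrho^2)K$, which is positive definite. By Proposition \ref{prop:descent}, there are $c>0$ and $k_0$ such that
\begin{equation}\label{fejer}
\|z^{k+1}-z^*\|_H^2\le\|z^k-z^*\|_H^2-c\|p^k\|^2
\end{equation}
for all $k\ge k_0$ and all Kuhn-Tucker pairs $z^*$.

Such a pair exists and $H$ is positive definite, so \eqref{fejer} shows that $\{z^k\}$ is bounded and $p^k\to0$. Choose a subsequence along which $z^k\to\bar z$. Along it, $\tilde z^{k+1}\to\bar z$ and $b^k\to-(Q+S)\bar z$. Relation \eqref{step} says that $b^k\in\B$ and $\ip{b^k-b}{\tilde z^{k+1}}\ge0$ for all $b\in\B$. Both statements pass to the limit, so $\bar z$ is a Kuhn-Tucker pair. We may thus take $z^*=\bar z$ in \eqref{fejer}. Then $\|z^k-\bar z\|_H$ is eventually nonincreasing and tends to zero along a subsequence, so $z^k\to\bar z$. Proposition \ref{prop:kt} gives the last assertion.
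\end{proof}

We remark that for $\varrho=0.8$, the value used in the experiments of \cite{lhl}, condition \eqref{old} requires $\beta L<0.4$. Condition \eqref{new} admits any $\beta L<10/9$ when $\eta$ is small enough.

\section{Conclusion}\label{sec:conclusion}

The convergence of KMPA follows from the box inequality \eqref{mono}, the completed square \eqref{square} and the expansion \eqref{expand}. The only results quoted are the multiplier rule and the fact that linear images of polyhedra are polyhedra, and neither concerns the iteration. Two limitations remain. The enlarged range \eqref{new} is proved only for quadratic $f$, and we do not claim that the coefficient of $\eta\|D\|^2$ in it is optimal.

\section{Appendices}

\subsection{The coefficient of $L$ in \eqref{new} cannot be lowered}

Take $N=T=2$, $\tau=0$, $a:=\rho_1+1$ and
\[
R:=\begin{pmatrix}\rho_1+a&\rho_1-a\\\rho_1-a&\rho_1+a\end{pmatrix}.
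\]
Then $\hat\mu=\rho_1\mathbf 1$, and $(\frac12,\frac12,\rho_1)$ is feasible. With the orthogonal vectors $q:=(1,-1,0)^\top$ and $r:=(\rho_1,\rho_1,-1)^\top$, we have $Dq=0$ and $\nabla^2f=2a^2qq^\top+2rr^\top$. The largest eigenvalue of $\nabla^2 f$ is $L=4a^2$, with eigenvector $q$. Hence, for every $\eta>0$,
\[
\ip{q}{v^{k+1}}=\big(1-(1+\theta_k)\beta L\big)\ip{q}{v^k}.
\]
Suppose that $(1+\varrho)\beta L>2$. The factors on the right are nonzero, because $1+\theta_k>\frac{1+\varrho}{2}$, and their limit is less than $-1$. So $\{v^k\}$ is unbounded whenever $\ip{q}{v^0}\ne0$. Any smaller coefficient of $L$ in \eqref{new} would admit such a $\beta$ together with a small $\eta$.

\subsection{Nonquadratic objectives}

Lin et al. remark that KMPA also applies when $f$ is any convex function with an $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $D,d$ are arbitrary. Our proof adapts to this case under \eqref{old}, provided that \eqref{kt2} has a solution.

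Replace $Qz$ by $(\nabla f(v),0)$, and $\Phi(z)$ by $\partial g(v)\times\argmax_{x\in\B_2}\ip{x}{y}$. This map is monotone and has a closed graph, and \eqref{step} still holds by the optimality condition for $\prox_{\beta g}$. Inequality \eqref{mono} becomes
\[
\ip{p}{e+p}_W\le-\ip{\nabla f(v^k)-\nabla f(v^*)}{\tilde v^{k+1}-v^*}.
\]
We bound the right side by a variant of the usual proof of cocoercivity. For all $a,b,u$,
\[
f(b)+\ip{\nabla f(b)}{u-b}\le f(u)\le f(a)+\ip{\nabla f(a)}{u-a}+\tfrac L2\|u-a\|^2 .
\]
Put $h:=\frac12(\tilde v^{k+1}-v^k)$. Adding the cases $(a,b,u)=(v^k,v^*,v^k+h)$ and $(v^*,v^k,v^*-h)$ gives the bound $L\|h\|^2$.

By the proof of Lemma \ref{lem:pd}, $\gamma:=\frac1\beta-\eta\|D\|^2>\frac{L}{2\xi}$. By \eqref{Wsquare}, $W$ is positive definite and $L\|h\|^2\le\frac{L}{4\gamma}\|p\|_W^2$. Since $1+\theta_k\ge1-|\varrho|$ and $1-\theta_k\ge\xi$, expansion \eqref{expand} with $W$ in place of $H$ yields
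\[
\|z^{k+1}-z^*\|_W^2\le\|z^k-z^*\|_W^2-(1-|\varrho|)\Big(\xi-\frac{L}{2\gamma}\Big)\|p^k\|_W^2 .
\]
The argument after \eqref{fejer} now shows that $z^k$ tends to a solution $(v,y)$ of \eqref{kt2}. For every feasible $u$, convexity gives $(f+g)(u)-(f+g)(v)\ge-\ip{y}{Du-d}\ge0$, so $v$ solves \eqref{model}.

\end{document}
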